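# The Approximation Threshold of Sparse Group Covers with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of covering as much of a signal as possible with a union of groups that contains at most $K$ variables. Satpathi, Baldassarre and Cevher proposed a ratio greedy algorithm for it and left its approximation factor open. Suppose that some optimal cover contains each of its variables at most $\rho>1$ times on average. We prove that the algorithm, restarted from all seeds of a size depending only on $\rho$, has factor $(1-e^{-1/(\rho-1)})/(2-e^{-1/(\rho-1)})$, and that any larger constant is NP-hard. An arbitrarily small overlap therefore lowers the achievable factor from $1-1/e$ to below $1/2$. We also determine the threshold for every constant relaxation of the budget. If every variable lies in at most $d\ge2$ groups, we beat the greedy algorithm and obtain the factor $1/d$. Finally, we show that the guarantee of $1-1/e$ claimed for greedy tree approximation is false.**

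## I. Introduction

Structured sparsity models describe the admissible supports of a signal through groups of variables that are selected together. Recovery algorithms for such models repeatedly project a signal onto the model, so the complexity of the projection is a basic question [1], [2].

Satpathi, Baldassarre and Cevher [3] studied the model in which the support is any union of groups with at most $K$ variables. They solved the projection problem exactly for acyclic group structures. Tree sparsity is another special case, with exact [2], [4] and nearly linear time approximate [5], [6] algorithms. The general problem contains densest $k$-subgraph, so it has no constant approximation factor under the Exponential Time Hypothesis [7].

Two greedy algorithms appear in [3]. The first, taken from [8], adds the group of largest gain, and is claimed to have factor $1-1/e$ on trees. The second adds the group with the largest ratio of gain to cost. It is nearly optimal in the experiments of [3], but its approximation factor is left open.

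The ratio rule has since been analyzed for general submodular costs, against an optimum with a smaller budget [9] and with a data-dependent additive loss [10]. It has also been analyzed for supermodular costs [11]. The curvature-dependent lower bounds of [8] hold in the oracle model and are tight only up to logarithmic factors. For additive costs, the ratio rule with partial enumeration has factor $1-1/e$ [12], [13], which is optimal [14]. We know of no such optimality theorem for costs that overlap.

In this paper, we first prove one. Its parameter is the average overlap $\rho$ of an optimal cover, and the other groups are unrestricted. The classical analysis suggests the threshold $1-e^{-1/\rho}$. We show that this is correct for small groups, but that a single large group lowers it. We find the exact value and show that the ratio rule with constant-size seeds attains it. The algorithmic part builds on the enumeration technique of [12], [13], and the reduction builds on Feige's partition systems [14].

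We then assume that every variable lies in at most $d$ groups, and obtain the factor $1/d$. The closest earlier results concern additive profits: Arulselvan's greedy factor $1-e^{-1/d}$ [15], and the factor $1/2$ of Gandhi and Kortsarz for $d=2$ [16]. Finally, we show that on complete $D$-ary trees with $h$ levels, both algorithms of [3] have worst-case factor $(1+o(1))D/((D-1)h)$ when $K/h\to\infty$ and $\log K=o(h)$.

## II. Foundations

### A. Notation and basics

A group structure is a collection of $M$ subsets of $[N]$. Each variable $i$ has a weight $w_i\ge0$. For a family $S$ of groups, $\mathcal N(S)$ is their union and $W(S)$ is the weight of that union. The $K$-sparse group-cover problem is

$$\mathrm{OPT}=\max\{g(S): f(S)\le K\},\qquad g(S)=W(S),\quad f(S)=|\mathcal N(S)|. \tag{1}$$

When $f$ and $g$ are arbitrary normalized monotone submodular functions on a set $\mathcal U$ of size $M$, problem (1) is called SCSK [8]. We write $f(j|S)=f(S\cup j)-f(S)$.

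A set $O$ has **overlap at most $\rho$** if

$$\sum_{j\in O}f(j)\le\rho f(O).$$

For group covers, this says that a variable of $\mathcal N(O)$ lies in at most $\rho$ groups of $O$ on average.

The total curvature satisfies $\kappa_f\le1-1/\rho$ if $f(j|\mathcal U\setminus j)\ge f(j)/\rho$ for all $j$. This is a stronger assumption, since it gives every set overlap at most $\rho$. For group covers, it says that at least a $1/\rho$ fraction of each group is *private*, that is, in no other group.

### B. The greedy algorithms

Given a budget $B$, an element $j\notin S$ *fits* if $f(S\cup j)\le B$. The two algorithms of [3] start from $S=\emptyset$ and, while some element fits, add one given by

$$\operatorname{argmax}\{g(j|S): j\text{ fits}\} \tag{2}$$

or, respectively, by

$$\operatorname{argmax}\left\{\frac{g(j|S)}{f(j|S)}: j\text{ fits}\right\}. \tag{3}$$

Elements of zero marginal cost have ratio $+\infty$.

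The algorithm $\mathrm{Greedy}_t$ runs (3) from every *seed* $Z$ with $|Z|\le t$ and $f(Z)\le B$, and returns the best result. It makes $\mathcal O(M^{t+2})$ function evaluations. As in [5], we allow the output to exceed the sparsity budget: we take $B=\beta K$ with $\beta\ge1$, and compare with sets that are feasible for (1).

### C. The approximation threshold

Fix rational numbers $\rho>1$ and $\beta\ge1$. Put $y=1/(\rho-1)$ and

$$\tau(\rho,\beta)=\min\left\{1-e^{-\beta/\rho},\ \frac{e^{\beta y}-1}{e^{\beta y}+e^{y}-1}\right\}. \tag{4}$$

**Theorem 1.**

1) *Let $O$ be a feasible set of overlap at most $\rho$ in an SCSK instance. For $t\ge1$, $\mathrm{Greedy}_t$ with budget $\beta K$ obtains at least $(1-1/t)\,\tau(\rho,\beta)\,g(O)$. There is a constant $t_0(\rho,\beta)$ such that, for $t\ge t_0$, it obtains at least $\tau(\rho,\beta)\,g(O)$.*

2) *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm obtains weight $(\tau(\rho,\beta)+\varepsilon)\,\mathrm{OPT}$ with at most $\beta K$ variables on all group-cover instances that have an optimal cover of overlap at most $\rho$.*

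For $\beta=1$ the second term of (4) is the smaller one, and for $\beta=\rho$ the first one is (Section III-B). In particular,

$$\tau(\rho,1)=\frac{1-e^{-1/(\rho-1)}}{2-e^{-1/(\rho-1)}}<\frac12 .$$

An optimal cover with disjoint groups is feasible for the additive cost $\sum_{G\in S}|G|$, so [12] gives the factor $1-1/e$ at $\rho=1$. The threshold is therefore discontinuous there.

**TABLE I.** The two terms of (4) for $\beta=1$.

| $\rho$ | $1^+$ | 1.5 | 2 | 3 |
|---|---|---|---|---|
| $1-e^{-1/\rho}$ | 0.632 | 0.487 | 0.393 | 0.283 |
| $\tau(\rho,1)$ | 0.500 | 0.464 | 0.387 | 0.282 |

For small groups, or under the curvature assumption, only the first term matters. In the limit of small groups, the unmodified algorithm (3) is optimal.

**Theorem 2.** *Let the budget be $\beta K$, and let $\sigma,\varepsilon>0$.*

1) *If $O$ is feasible, has overlap at most $\rho$, and $f(j)\le\sigma K$ for all $j\in O$, then (3) obtains at least $(1-e^{-(\beta-\sigma)/\rho})\,g(O)$.*

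2) *If $\kappa_f\le1-1/\rho$ and $t\ge e^{\beta/\rho}$, then $\mathrm{Greedy}_t$ has factor $1-e^{-\beta/\rho}$.*

3) *The factor $1-e^{-\beta/\rho}+\varepsilon$ is NP-hard, even for group covers with $\kappa_f\le1-1/\rho$ and all groups of size at most $\sigma K$.*

## III. Analysis of the ratio greedy algorithm

### A. A single run

The following lemma adapts the classical analysis [12], [13]. It sets aside a part $Y$ of the comparison set, of which the seed may contain any subset.

**Lemma 1.** *Let $Z\subseteq Y\subseteq O$ with $f(Z)\le B$, and put $R=g(O)-g(Y)$. Let $s>0$ satisfy $s\ge\sum_{j\in O\setminus Y}f(j)$. Let $\gamma,\eta\ge0$, and let $\widehat S$ be the output of (3) from the seed $Z$.*

*(a) If $g(j|Y)\le\gamma$ on $O\setminus Y$, then $g(\widehat S)\ge g(Z)+R(1-e^{-(B-f(Z))/s})-\gamma$.*

*(b) If $f(j)\le\eta$ on $O\setminus Y$, then $g(\widehat S)\ge g(Z)+R(1-e^{-(B-\eta-f(Z))/s})$.*

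*Proof.* For an iterate $S$, put $\Delta=R+g(Z)-g(S)$. Since $Z\subseteq S\cap Y$, we have $g(S\cup Y)\le g(S)+g(Y)-g(Z)$. Hence

$$\sum_{j\in O\setminus Y}g(j|S\cup Y)\ge g(O)-g(S\cup Y)\ge\Delta .$$

If $\Delta>0$, some $j\in O\setminus(S\cup Y)$ therefore satisfies

$$g(j|S)\ge g(j|S\cup Y)\ge\Delta f(j)/s. \tag{5}$$

Suppose this $j$ fits, and let $c$ be the marginal cost of the element chosen by (3). That element gains at least $c\Delta/s$, so $\Delta$ drops to at most $\Delta e^{-c/s}$.

Consider the first iterate $S$ at which $\Delta\le0$ or $j$ does not fit. If $\Delta\le0$, both claims hold. Otherwise

$$\Delta\le Re^{-(f(S)-f(Z))/s}\quad\text{and}\quad f(S)+f(j)>B.$$

This gives (b). For (a), inequality (5) gives $\Delta-\gamma\le\Delta e^{-f(j)/s}\le Re^{-(B-f(Z))/s}$. ∎

Part 1 of Theorem 2 is (b) with $Z=Y=\emptyset$ and $s=\rho K$.

### B. Comparing two seeds

Scale $f$ and $g$ so that $K=1$ and $g(O)=1$. Let $\mathrm{ALG}$ be the value obtained by $\mathrm{Greedy}_t$. We may assume $|O|>t$, since otherwise $O$ is a seed.

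Order $O$ by repeatedly taking the element of largest marginal gain. Let $Y$ consist of the first $t$ elements, and let $\gamma$ be the gain of the last of them. By submodularity,

$$g(j|Y)\le\gamma\quad(j\in O\setminus Y),\qquad g(P)\ge|P|\gamma\quad(P\subseteq Y). \tag{6}$$

Put $v=g(Y)$ and $\ell=f(Y)\in[0,1]$. For every $Z\subseteq Y$ and every positive $s'\ge\sum_{j\in O\setminus Y}f(j)$, Lemma 1(a) gives

$$\mathrm{ALG}+\gamma\ \ge\ A(Z,s'):=g(Z)+(1-v)\left(1-e^{-(\beta-f(Z))/s'}\right). \tag{7}$$

*Proof of Theorem 2, part 2.* Let $O$ be optimal. The curvature bound gives $\sum_{j\in O\setminus Y}f(j)\le\rho(1-\ell)$. If $\ell=1$, these elements are free, and the run from $Y$ adds them all. Otherwise take $Z=Y$ and $s'=\rho(1-\ell)$. Since $\beta-\ell\ge\beta(1-\ell)$,

$$\mathrm{ALG}\ge1-(1-v)e^{-\beta/\rho}-v/t\ge1-e^{-\beta/\rho}.\qquad∎$$

Under the overlap assumption alone, the seed $Y$ may use most of the budget and leave all the overlap in $O\setminus Y$. We therefore compare it with the empty seed.

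The value $s=\rho-\ell$ is admissible in (7). Put $A_0=A(\emptyset,s)$, $A_1=A(Y,s)$ and

$$\varphi(\ell)=\frac{e^{\ell/s}}{e^{\beta/s}-1},\qquad T(\ell)=\frac1{1+\varphi(\ell)} .$$

Substitution gives $\varphi(\ell)A_0+A_1=1$, that is,

$$(1-T(\ell))A_0+T(\ell)A_1=T(\ell). \tag{8}$$

In the variable $x=1/(\rho-\ell)$, we have

$$\ln\varphi=\rho x-1-\ln(e^{\beta x}-1), \tag{9}$$

which is convex. Thus $T(\ell)\ge\min\{T(0),T(1)\}$, and these are the two terms of (4). Writing $\tau=\tau(\rho,\beta)$, we obtain

$$\mathrm{ALG}\ge\tau-\gamma. \tag{10}$$

If $\mathrm{ALG}<\tau$, then $t\gamma\le v\le\mathrm{ALG}<\tau$. Hence $\mathrm{ALG}\ge(1-1/t)\tau$, which is the first claim of Theorem 1.

To compare the two terms, let $\psi(u)=1/(e^{1/u}-1)$. Then $\psi'(u)=(2u\sinh\frac1{2u})^{-2}<1$. For $\beta=1$ this gives $\varphi(1)=1+\psi(\rho-1)>\psi(\rho)=\varphi(0)$. For $\beta=\rho$ we have instead $\varphi(1)=1/(e-e^{-y})<1/(e-1)=\varphi(0)$.

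### C. Attaining the threshold exactly

We suppose that $\mathrm{ALG}<\tau$ and show that $t$ is bounded. The constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho$ and $\beta$.

We have $v<\tau$, and $\gamma>0$ by (10). Every admissible $A(Z,s')$ is less than $\tau+\gamma$. The function $T$ is at least $\tau$ and is bounded away from $1$ on $[0,1]$. So (8) shows that $A_0$, $A_1$ and $T(\ell)$ all lie within $\mathcal O(\gamma)$ of $\tau$.

Write $A(Z,s)=g(Z)+F(f(Z))$, where

$$F(z)=(1-v)\left(1-e^{-(\beta-z)/s}\right).$$

Since $s\in[\rho-1,\rho]$ and $1-v>1-\tau$, we have $|F'|=\mathcal O(1)$ and $-F''=\Omega(1)$ on $[0,1]$.

The derivative of (9) at $x=1/\rho$ is $\rho-\beta/(1-e^{-\beta/\rho})<0$. Hence there is a constant $\ell_0\in(0,1)$ such that $T(\ell)\ge\tau+\Omega(\ell)$ on $[0,\ell_0]$.

*a) Case 1: $\ell\le\ell_0$.* Then $\ell=\mathcal O(\gamma)$, and

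$$t\gamma\le v=A_1-A_0+F(0)-F(\ell)=\mathcal O(\gamma).$$

*b) Case 2: $\ell>\ell_0$.* We split $Y$ into two further seeds. Let $P$ consist of the $\lfloor\ell_0t/(2\rho)\rfloor$ elements of $Y$ with smallest $f(j)$. Then $c:=f(P)\le|P|\rho/t\le\ell_0/2$. Put

$$\xi=f(P)+f(Y\setminus P)-\ell\ge0 .$$

We have $0\le\sum_{j\in O\setminus Y}f(j)\le s-\xi$. So $s'=s-\xi/2$ is admissible and lies in $[(\rho-1)/2,\rho]$. On this interval, the derivative of $A(\emptyset,\cdot)$ is at most $-\Omega(1)$. Therefore $A(\emptyset,s')\ge A_0+\Omega(\xi)$, which forces $\xi=\mathcal O(\gamma)$.

Next, $g(P)+g(Y\setminus P)\ge v$, so the bounds on $F'$ and $F''$ give

$$\begin{aligned}A(P,s)+A(Y\setminus P,s)-A_0-A_1&\ge F(c)+F(\ell-c+\xi)-F(0)-F(\ell)\\&\ge\Omega\big(c(\ell-c)\big)-\mathcal O(\xi).\end{aligned}$$

The left side is at most $\mathcal O(\gamma)$, and $\ell-c\ge\ell_0/2$. Hence $c=\mathcal O(\gamma)$. Finally, by (6),

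$$|P|\gamma\le g(P)=A(P,s)-A_0+F(0)-F(c)\le\mathcal O(\gamma).$$

In both cases $t=\mathcal O(1)$. This completes the proof of Theorem 1, part 1. ∎

## IV. Hardness

A Label Cover instance consists of a bipartite graph $(V,U,E)$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Labels $a\in\Sigma$ for $v$ and $b\in\Gamma$ for $u$ satisfy $e=(v,u)$ if $\pi_e(a)=b$. We use the following standard consequence of the PCP and parallel repetition theorems.

**Theorem 3** ([14], [17], [18]). *For every $\delta>0$ there are fixed alphabets and fixed degrees for which the following holds. For biregular instances with these alphabets and degrees, it is NP-hard to distinguish whether some labeling satisfies all edges or no labeling satisfies more than a $\delta$ fraction.*

### A. Small groups

**Proposition 1.** *Fix $\rho>1$, $\Lambda\ge1$ and $\varepsilon>0$. Consider group-cover instances of total weight at most $1$ in which every group has size at most $\varepsilon K$ and at least a $1/\rho$ fraction of private variables. It is NP-hard to distinguish the following cases.*

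- *Yes: some family $O$ has $|\mathcal N(O)|=K$ and $W(O)=1$.*
- *No: for all $\lambda\in[0,\Lambda]$, every family $S$ with $|\mathcal N(S)|\le\lambda K$ has $W(S)\le1-e^{-\lambda/\rho}+\varepsilon$.*

*Proof.* The weighted variables form Feige's partition systems [14]. We add variables of weight zero that are shared when labels agree. A consistent labeling then both covers more and costs less than an inconsistent one.

*a) Construction:* Let $k$ be a large integer, and put $q=\lceil(k+1)/\rho\rceil<k$. Take an instance from Theorem 3 with $n=|V|$. By taking disjoint copies, we may assume $n\ge\rho/\varepsilon$.

A *test* is a vertex $u\in U$ together with an ordered tuple of $k$ edges $e_j=(v_j,u)$, with repetitions allowed. Let $m$ be the number of tests. By regularity, in a uniformly random test each $e_j$ is uniform on $E$ and each $v_j$ is uniform on $V$. Put

$$H=mk^{|\Gamma|},\qquad X=nkH,\qquad p=\frac{qX}{n},\qquad r=\frac{(k-q)X}{km}.$$

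These are integers of polynomial size. There is one group $G(v,a)$ for each $v\in V$ and $a\in\Sigma$, and there are three kinds of variables.

1) Each group has $p$ private variables of weight zero.
2) Each test and each $b\in\Gamma$ have a *block* of $r$ variables of weight zero. The block belongs to $G(v_j,a)$ whenever $\pi_{e_j}(a)=b$.
3) Each test and each map $z:\Gamma\to[k]$ have a variable of weight $1/H$. It belongs to $G(v_j,a)$ whenever $z(\pi_{e_j}(a))=j$.

Variables that lie in no group are deleted. Set $K=pn+rm+H$, so that $qX\le K\le(q+1)X$.

Each $v\in V$ occupies $km/n$ positions in tests. A group therefore has size at most

$$p+\frac{km}{n}\left(r+k^{|\Gamma|-1}\right)\le\frac{(k+1)X}{n}\le\rho p\le\varepsilon K,$$

which verifies both conditions on the groups.

*b) Yes case:* Select the $n$ groups given by a satisfying labeling. In a test whose vertex $u$ has label $b$, they cover the block of $b$ and no other block. The variable of a map $z$ is covered by the group in position $j=z(b)$. The union thus has size $K$ and weight $1$.

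*c) No case:* Let $|\mathcal N(S)|\le\lambda K$, and put $L(v)=\{a:G(v,a)\in S\}$. Counting private variables gives $|S|\le\Lambda K/p\le2\Lambda n$.

For a random test, let $P_j=\pi_{e_j}(L(v_j))$ and $C=|P_1\cup\dots\cup P_k|$. Then $\mathbb E\,C\le k|S|/n$, so

$$|\mathcal N(S)|\ge p|S|+rm\,\mathbb E\,C\ge\left(\frac{qX}{k}+\frac{(k-q)X}{k}\right)\mathbb E\,C=X\,\mathbb E\,C .$$

It follows that

$$\mathbb E\,C\le\lambda(q+1). \tag{11}$$

Call a test *bad* if the sets $P_j$ are not pairwise disjoint. Fix an integer $J$, and call $v$ *short* if $|L(v)|\le J$. By Markov's inequality, a test contains a vertex that is not short with probability at most $2k\Lambda/J$.

Now label each $v$ by a random element of $L(v)$. Independently, let each $u$ choose a random edge $e'=(v',u)$ and take a random element of $\pi_{e'}(L(v'))$ as its label. Empty lists give arbitrary labels.

For a random edge $e=(v,u)$, the pair $(e,e')$ has the distribution of $(e_i,e_j)$ for $i\ne j$. If $v$ and $v'$ are short and their projected lists meet, then $e$ is satisfied with probability at least $1/J^2$. That event therefore has probability at most $J^2\delta$. Hence

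$$\Pr[\text{bad}]\le2k\Lambda/J+k^2J^2\delta .$$

In a test that is not bad, the variable of $z$ is uncovered exactly when $z(b)\ne j$ for every $j$ and every $b\in P_j$. This holds for a $(1-1/k)^C$ fraction of the maps. By Jensen's inequality and (11),

$$1-W(S)\ge\mathbb E\,(1-1/k)^C-\Pr[\text{bad}]\ge(1-1/k)^{\lambda(q+1)}-\Pr[\text{bad}].$$

As $k\to\infty$, the first term tends to $e^{-\lambda/\rho}$ uniformly on $[0,\Lambda]$. Choosing $k$, then $J$, then $\delta$ completes the proof. ∎

Taking $\Lambda=\beta$ and $\varepsilon\le\sigma$ proves Theorem 2, part 3. Every family in these instances has overlap at most $\rho$, so this also gives the hardness of the first term of (4).

### B. One large group

For the second term, we concentrate all the overlap in a small part of the budget. Let $\mu$ be a large integer, and put $\rho_0=(\rho-1)\mu+1$. Apply Proposition 1 with $\rho_0$ and $\Lambda=\beta\mu$, and call the resulting budget $K_0$.

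Multiply all weights by $1-\omega$, where $\omega\in(0,1)$ is chosen below. Add one group $G_0$ consisting of $(\mu-1)K_0$ new variables of total weight $\omega$. Set $K=\mu K_0$.

In the Yes case, $O\cup\{G_0\}$ covers $K$ variables and has weight $1$, so it is optimal. Its group sizes sum to at most $\rho_0K_0+(\mu-1)K_0=\rho K$, so its overlap is at most $\rho$.

In the No case, let $|\mathcal N(S)|\le\beta K$, and note that $\mu/\rho_0\le y$. If $G_0\notin S$, then

$$W(S)\le(1-\omega)(1-e^{-\beta y})+\varepsilon .$$

If $G_0\in S$, the other groups cover at most $((\beta-1)\mu+1)K_0$ variables. Then

$$W(S)\le1-(1-\omega)e^{-(\beta-1)y}+1/\rho_0+\varepsilon .$$

For $1-\omega=e^{\beta y}/(e^{\beta y}+e^y-1)$, both main terms equal the second term of (4). Take a rational $\omega$ close to this value, $\mu$ large and $\varepsilon$ small. Any algorithm that beats that term by a constant then distinguishes the two cases. This proves Theorem 1, part 2. ∎

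## V. Bounded frequency

Suppose now that every variable lies in at most $d$ groups. Every family then has overlap at most $d$. Under this stronger assumption, the greedy algorithm can be improved.

**Theorem 4.** *Let $d\ge2$, and let every variable lie in at most $d$ groups. The group-cover problem (1), with budget $K$, has a deterministic polynomial-time algorithm with factor $1/d$. For every fixed $t$, the worst-case factor of $\mathrm{Greedy}_t$ on these instances is at most $1-e^{-1/d}$.*

Gandhi and Kortsarz [16] consider maximizing the weight of a vertex set that touches a limited number of edges. They show that no constant factor above $1/2$ is possible under the Small Set Expansion Hypothesis. Their problem is the case $d=2$ of (1) in which each edge is a large block of weight zero and each vertex has one private weighted variable. So Theorem 4 is optimal for $d=2$ under that hypothesis.

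### A. Greedy between two level sets

We first obtain weight $\mathrm{OPT}/d-\gamma$ when all groups have weight at most $\gamma$. Put $\widetilde W(S)=\sum_{G\in S}W(G)$, so that $W\le\widetilde W\le dW$. Solve the linear program

$$\max\Big\{\sum_GW(G)x_G:\ \sum_i\max_{G\ni i}x_G\le K,\ x\in[0,1]^M\Big\}.$$

Let $W^*\ge\mathrm{OPT}$ be its value, and let $K^*\le K$ be the budget used by the solution.

The level sets $\{G:x_G>\theta\}$ form a chain. For $\theta$ uniform on $[0,1]$, their expected $f$ is $K^*$ and their expected $\widetilde W$ is $W^*$. The upper convex hull of the points $(f,\widetilde W)$ thus provides level sets $S_0\subseteq S_1$ whose segment passes through or above $(K^*,W^*)$.

If $f(S_0)=f(S_1)$, return $S_1$, which has weight at least $W^*/d$. Otherwise, let $\Phi$ be the affine function with $\Phi(f(S_i))=\widetilde W(S_i)/d$ for $i=0,1$. It is nondecreasing, and $\Phi(K^*)\ge\mathrm{OPT}/d$.

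Start from $S=S_0$, and add groups of $S_1$ by largest ratio, ignoring the budget, until $f(S)\ge K^*$. We claim that $W(S)\ge\Phi(f(S))$ throughout. This holds initially. Before each step, the frequency bound gives

$$\sum_{G\in S_1}g(G|S)\ge\widetilde W(S_1)-dW(S),\qquad\sum_{G\in S_1}f(G|S)\le d\,(f(S_1)-f(S)).$$

Write the marginal cost of the chosen group as $\theta(f(S_1)-f(S))$, with $\theta\in[0,1]$. Its gain is then at least $\theta(\widetilde W(S_1)/d-W(S))$. The new weight is at least

$$(1-\theta)\Phi(f(S))+\theta\,\Phi(f(S_1)),$$

which proves the claim. Dropping the last added group, if there is one, leaves a feasible family of weight at least $\mathrm{OPT}/d-\gamma$.

To remove the loss, try every feasible family $Y$ of at most two groups. Delete $\mathcal N(Y)$, reduce the budget by $|\mathcal N(Y)|$, and discard the groups whose remaining weight exceeds $W(Y)/2$. Then apply the procedure above.

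Optima with at most two groups are found directly. Otherwise, by (6), some $Y$ contained in an optimal cover discards none of its groups. That choice yields at least

$$W(Y)+\frac{\mathrm{OPT}-W(Y)}{d}-\frac{W(Y)}2\ge\frac{\mathrm{OPT}}d .$$

### B. An example for the greedy algorithm

Take large integers $n,L,c$, and put $\theta=1/(dL)$. Form $n$ disjoint gadgets. Each has a *core* of $dLc$ variables of weight zero, shared by $d$ *main groups*.

Each main group has $L+1$ further variables. Their weights are $\theta(1-\theta)^{i-1}$ for $1\le i\le L$ and $(1-\theta)^L$ for the last, which sum to $1$. Each of the first $L$ also lies in its own *decoy* group, together with $c-1$ new variables of weight zero. For $K=ndLc+nd(L+1)$, the main groups are feasible and $\mathrm{OPT}=nd$.

Call a gadget *closed* if its core is uncovered. Consider a main group of a closed gadget. If its first unselected decoy has index $i$, its ratio is less than $\theta(1-\theta)^{i-1}/c$, the ratio of that decoy. If all its decoys are selected, its ratio is less than that of every unselected decoy in a closed gadget. Decoys fit whenever this main group does.

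A seed opens at most $t$ gadgets. Before opening another, (3) therefore selects all decoys of all closed gadgets, at a cost of at least $(n-t)dLc$. The remaining budget pays for at most $t+2n/c$ cores. The factor is thus at most

$$1-(1-\theta)^L+2t/n+2/c,$$

which tends to $1-e^{-1/d}$. This completes the proof of Theorem 4. ∎

## VI. Hierarchical sparsity

In the hierarchical model, the variables are the nodes of a complete $D$-ary tree with $h$ levels, where $D\ge2$. The groups are the paths that start at the root.

The guarantee $1-1/e$ for (2) is obtained in [3] by counting $K$ greedy steps. However, the usual analysis applies only while every group still fits, and this may last for only about $K/h$ steps. The resulting loss is real, and (3) suffers it as well.

**Theorem 5.** *Let $h+2\le K\le D^{h-2}$. For each of the algorithms (2) and (3), run without seeds and with budget $K$, the worst-case factor $\alpha$ over nonnegative weights satisfies*

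$$1-\exp\left(-\frac{D(K-h)}{h((D-1)K+1)}\right)\le\alpha\le\frac{K}{(h-1-\lceil\log_DK\rceil)\,\lfloor(D-1)(K-h)/D\rfloor}.$$

*For fixed $D$, if $h\to\infty$, $K/h\to\infty$ and $\log K=o(h)$, then $\alpha=(1+o(1))\dfrac{D}{(D-1)h}$.*

*Proof.* An optimal subtree is the union of the paths to its $L$ leaves, and $L\le((D-1)K+1)/D$. For (3), apply Lemma 1(b) with $Z=Y=\emptyset$, $s=hL$ and $\eta=h$. For (2), every group fits during the first $\lfloor K/h\rfloor\ge(K-h)/h$ steps, and each such step gains at least a $1/L$ fraction of the remaining deficit. This proves the lower bound.

For the upper bound, put $q=\lfloor(D-1)(K-h)/D\rfloor$. Give weight $1$ to the $q$ leftmost leaves, which lie below the first child of the root, and call them *targets*. Their paths cover

$$\sum_{i=0}^{h-1}\lceil q/D^i\rceil\le\frac{qD}{D-1}+h\le K$$

nodes, so $\mathrm{OPT}\ge q$.

Count the root as level $1$. Below its second child, choose $K$ nodes on level $2+\lceil\log_DK\rceil$. Below each of them, give one leaf a weight $w>1$, and call these leaves *decoys*. All other weights are zero.

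While the support consists of decoy paths, some decoy remains unselected. It has a larger gain than any target and no larger marginal cost. So whenever a target fits, both rules strictly prefer a decoy. Once no decoy fits, no weighted leaf fits at any later step.

Both algorithms therefore collect only decoys. Each decoy path has at least $h-1-\lceil\log_DK\rceil$ nodes that lie on no other decoy path, so at most $K/(h-1-\lceil\log_DK\rceil)$ decoys are collected. Letting $w\to1$ proves the bound. ∎

For example, the wavelet quad-trees of a $1024\times1024$ image have $D=4$ and $h=10$. With $K=64$ and $w=1.01$, the construction has $\mathrm{OPT}\ge40$, while both algorithms obtain at most $10.1$.
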